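\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\GC}{\mathcal{G}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}\ }

\title{Quadratically Regularized Optimal Transport:\\ exact potentials and convergence of discrete Laplace operators down to bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

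\begin{document}
\maketitle

\begin{abstract}
We study the graph Laplacian built from the quadratically regularised transport plan of $N$ random points on a manifold of dimension $d\ge2$. Mordant and Zhang proved pointwise $L^2$ convergence for an approximation of this plan, for uniform samples and regularisation $N\ll\eps\ll N^2$. We treat the exact plan and any measurable density bounded away from zero and infinity. The resolvent and the heat semigroup converge in $L^2$, at every interior point, to those of an explicit weighted Laplace--Beltrami operator if and only if $N^{1-2/d}\ll\eps\ll N^2$. The number of neighbours may thus diverge arbitrarily slowly, and the graph need not be connected. When $\eps$ is a large constant multiple of $N^{1-2/d}$, the graph has $O(N)$ edges, and we prove convergence on its giant component to a homogenised operator.
\end{abstract}

\section{Introduction and main results}

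\subsection{The discrete transport problem}

Let $X_0,\dots,X_{N-1}$ be points of a $d$-dimensional manifold $\MC\subset\R^p$. The quadratically regularised optimal transport (QOT) plan $\pi^\star$ minimises
\[
\sum_{i,j}\frac12|X_i-X_j|^2\pi_{ij}+\frac\eps2\sum_{i,j}\pi_{ij}^2
\]
among nonnegative matrices whose rows and columns sum to $1/N$. By duality (Lorenz et al., 2021; Nutz, 2024, Theorem~2.2(iv)), there is a potential $u^\star$ with $\pi^\star_{ij}=\eps^{-1}[u^\star_i+u^\star_j-\frac12|X_i-X_j|^2]_+$. Put
\[
h:=\Big(\frac{\eps}{N^2}\Big)^{\frac1{d+2}},\qquad k:=Nh^d=\Big(\frac{\eps}{N^{1-2/d}}\Big)^{\frac d{d+2}},\qquad Y_i:=\frac{X_i}h,\qquad v_i:=\frac{u_i^\star}{h^2}.
\]
The symmetric matrix $W:=N\pi^\star$ then satisfies
\begin{equation}\label{eq:W}
W_{ij}=\frac1k\Big[v_i+v_j-\frac12|Y_i-Y_j|^2\Big]_+,\qquad \sum_jW_{ij}=1 .
\end{equation}
The QOT graph joins $i$ and $j$ when $W_{ij}>0$. For a random sample, a typical edge has length of order $h$ and a typical vertex has of order $k$ neighbours.

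\subsection{The associated Laplace operator}

Matsumoto et al.\ (2022) introduced this graph for manifold learning and asked whether its Laplacian, which we normalise as
\[
\LC_N:=h^{-2}(W-I),
\]
approximates the Laplace--Beltrami operator $\Delta$. Mordant and Zhang (2022, Theorem~1) replaced $v$ in \eqref{eq:W} by a constant and showed that the resulting operator, applied to a $C^2$ function, converges in $L^2$ at a fixed point. They assume a uniform sample on a smooth closed manifold and $N\ll\eps\ll N^2$, which means $k\gg N^{2/(d+2)}$ neighbours per vertex. The theorem of Zhang et al.\ (2023) concerns the same approximation. Mordant and Zhang (2022, Section~3.1) also observe that their constant satisfies the constraints asymptotically in expectation in the larger window $N^{1-2/d}\ll\eps\ll N^2$.

The exact plan has since been studied closely for continuous marginals; see Wiesel and Xu (2024) and Gonz\'alez-Sanz and Nutz (2026a,b). These works do not address the operator built from a sample. For its entropic analogue, see Cheng and Landa (2022).

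\subsection{Contributions and outline}

We prove two results about the exact plan. Theorem~\ref{thm:main} states that the resolvent and the semigroup of $\LC_N$ converge in $L^2$, at any fixed interior point $x_0$, to those of
\begin{equation}\label{eq:limit}
\LC=\frac{c_d}{\rho}\dv\big(\rho^{\frac d{d+2}}\nabla\,\cdot\,\big),\qquad c_d:=\frac1{2(d+4)}\Big(\frac{d(d+2)}{|S^{d-1}|}\Big)^{\frac2{d+2}},
\end{equation}
\emph{if and only if} $N^{1-2/d}\ll\eps\ll N^2$. No logarithm is lost, the sampling density $\rho$ need not be continuous, and $\MC$ need only be $C^1$. For smooth data it follows that $\LC_Ng_N(x_0)\to\LC g(x_0)$ in $L^2$ for every $g\in C^2$, where $g_N$ is obtained from $g$ by a vanishing amount of smoothing on the graph. Remark~\ref{rmk:mode} explains the role of this smoothing. Theorem~\ref{thm:sparse} identifies the limit at the lower end of the window, when $k$ tends to a large constant. For uniform samples, the limit on the giant component is again a multiple of $\Delta$.

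Sections~\ref{sec:cont} and~\ref{sec:disc} describe the potentials. The key fact is that $\sqrt{2v}$ is $1$-Lipschitz for every point cloud. Hence the weights are under control wherever the sample is locally well spread, whatever happens elsewhere. Section~\ref{sec:lap} combines this with percolation and homogenisation arguments to prove Theorem~\ref{thm:main}. Section~\ref{sec:sparse} contains Theorem~\ref{thm:sparse}.

\subsection{Setting and notation}

\begin{assum}\label{ass}
$\MC\subset\R^p$ is a compact connected $C^1$ submanifold of dimension $d\ge2$, with or without boundary. The point $X_0=x_0$ is a fixed interior point. The points $X_1,\dots,X_{N-1}$ are i.i.d.\ with a measurable density $\rho$ satisfying $0<\rho_-\le\rho\le\rho_+<\infty$.
\end{assum}

In all asymptotic lemmas we assume that
\begin{equation}\label{eq:regime}
h\to0,\qquad k\to\kappa\in[\kappa_0,\infty],
\end{equation}
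where $\kappa_0$ is a large constant depending only on $d$ and $\rho_\pm$, and that $N$ is large. The window $N^{1-2/d}\ll\eps\ll N^2$ is the case $\kappa=\infty$.

Functions on $\MC$ are identified with their restrictions to the sample. On $\R^N$, the norms $\|\cdot\|_m$ and the product $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure, and
\[
\EC_N(\varphi,\psi):=-\langle\LC_N\varphi,\psi\rangle=\frac1{2Nh^2}\sum_{i,j}W_{ij}(\varphi_i-\varphi_j)(\psi_i-\psi_j),\qquad\EC_N(\varphi):=\EC_N(\varphi,\varphi).
\]
The largest component of the graph is $\GC$. We write ``w.h.p.'' for ``with probability tending to one''. Constants $c,C$ do not depend on $N$. The letter $Z$ denotes a function of the sample all of whose moments are bounded uniformly in $N$. All three may change from line to line.

We shall define numbers $a(\kappa,\varrho)$ and $\theta(\kappa,\varrho)$, and set $a(x)=a(\kappa,\rho(x))$ and $\theta(x)=\theta(\kappa,\rho(x))$. Both functions will be bounded between positive constants. Then
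\begin{equation}\label{eq:L}
\LC:=(\theta\rho)^{-1}\dv(a\nabla\,\cdot\,)
\end{equation}
is the self-adjoint operator on $L^2(\theta\rho)$ associated with the form $\EC(f):=\int_\MC a|\nabla f|^2$ on $H^1(\MC)$. If there is a boundary, this imposes the Neumann condition.

Two points of $\Z^d$ \emph{touch} if their sup-distance is $1$. ``Connected'' refers to nearest-neighbour paths and ``$*$-connected'' to paths of touching points. We use four classical facts.
\begin{itemize}
\item[(F1)] (Stein, 1970, Chapter~III.) A symmetric Markov semigroup $e^{tA}$ satisfies $\|Ae^{tA}g\|_m\le C_mt^{-1}\|g\|_m$ for $1<m<\infty$, with $C_m$ depending only on $m$.
\item[(F2)] (De Giorgi--Nash; Gilbarg and Trudinger, 2001, Theorem~8.24.) Functions $f$ in the domain of $\LC$ with $\|f\|_\infty+\|\LC f\|_{L^d}\le1$ are uniformly H\"older continuous on compact subsets of the interior of $\MC$. Point values refer to the continuous version.
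\item[(F3)] (Kesten; see Tim\'ar, 2013, Theorem~4.) Let $A\subset\Z^d$ be finite and $*$-connected. The points of the infinite connected component of $\Z^d\setminus A$ that touch $A$ form a connected set.
\item[(F4)] (Dorronsoro, 1985.) Let $1<q<\infty$ and $u\in W^{1,q}(\R^d)$. Put $\Omega(s,t):=t^{-d-1}\inf_A\int_{B(s,t)}|u-A|$, with the infimum over affine functions. Then $\|(\int_0^\infty\Omega(\cdot,t)^2\dd t/t)^{1/2}\|_{L^q}\le C\|u\|_{W^{1,q}}$.
\end{itemize}

\section{Potentials in the continuous case}\label{sec:cont}

When $\kappa=\infty$, the sample seen at scale $h$ resembles a constant density $\varrho$ on a tangent space. The constant potential of Mordant and Zhang is then the only possibility. A rescaled limit equation is also classified, for two different marginals, by Gonz\'alez-Sanz and Nutz (2026b).

\begin{lem}\label{lem:liouville}
Let $v:\R^d\to\R$ be bounded and Lipschitz, with
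\begin{equation}\label{eq:cont}
\varrho\int_{\R^d}\big[v(y)+v(y')-\tfrac12|y-y'|^2\big]_+\dd y'=1\qquad\text{for all }y .
\end{equation}
Then $v\equiv\sigma^2/4$, where $\sigma^{d+2}=d(d+2)/(|S^{d-1}|\varrho)$.
\end{lem}

\begin{proof}
Let $v_+=\sup v$, $v_-=\inf v$ and $\Phi(s)=\varrho\int[s-|y|^2/2]_+\dd y$. For every $y$ we have $\Phi(v(y)+v_-)\le1\le\Phi(v(y)+v_+)$. Hence $\Phi(v_++v_-)=1$, which gives $v_++v_-=\sigma^2/2$. By Arzel\`a--Ascoli, some limit $\hat v\ge v_-$ of translates of $v$ solves \eqref{eq:cont} and has $\hat v(0)=v_+$. The equation at $y=0$ forces $\hat v=v_-$ on $B(0,\sigma)$. So $v_+=v_-$.
\end{proof}

The probability density $\frac\varrho2[\sigma^2-|y|^2]_+$ has mean zero and covariance $\sigma^2I/(d+4)$. Accordingly, we put
\[
a(\infty,\varrho):=\frac{\varrho\,\sigma^2}{2(d+4)}=c_d\,\varrho^{\frac d{d+2}},\qquad\theta(\infty,\varrho):=1,
\]
so that \eqref{eq:L} reduces to \eqref{eq:limit} when $\kappa=\infty$.

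\section{Exact potentials in the discrete case}\label{sec:disc}

\subsection{A gradient bound}

For $y\in\R^p$, let $v(y)$ be the unique solution of $\sum_j[v(y)+v_j-\frac12|y-Y_j|^2]_+=k$. Let $S(y)$ be the set of indices with a positive term. Note that $v(Y_i)=v_i$. The formula for $\nabla v$ used below, and a global upper bound on $v$ in terms of the masses of balls, appear in Wiesel and Xu (2024, Section~3). We need local bounds, from both sides.

\begin{lem}\label{lem:grad}
For any finite point cloud and any $k>0$, the function $v$ is positive and $r:=\sqrt{2v}$ is $1$-Lipschitz on $\R^p$. With $r_i:=r(Y_i)$, we have $k/|S(Y_i)|\le r_i^2\le k$. If $B(y,t)$ contains $n\ge1$ of the points $Y_j$, then $r(y)\le2t+\sqrt{k/n}$.
\end{lem}

\begin{proof}
For a nonempty index set $S$, let $\bar v_S$, $\bar Y_S$ and $\sigma_S^2$ be the means over $S$ of $v_j$, $Y_j$ and $|Y_j-\bar Y_S|^2$. Sum the constraints in \eqref{eq:W} over $i\in S$, keep only $j\in S$, and use $[s]_+\ge s$. The mean of $\frac12|Y_i-Y_j|^2$ over $S\times S$ is $\sigma_S^2$, so
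\begin{equation}\label{eq:mean}
2\bar v_S\le\sigma_S^2+k/|S| .
\end{equation}
By its definition,
\[
v(y)=\min_S\Big\{\frac k{|S|}-\bar v_S+\frac12\sigma_S^2+\frac12|y-\bar Y_S|^2\Big\},
\]
and the minimum is attained at $S=S(y)$. With \eqref{eq:mean}, this gives
\[
2v(y)\ge k/|S(y)|+|y-\bar Y_{S(y)}|^2>0 .
\]
The function $v$ is locally Lipschitz, and $\nabla v(y)=y-\bar Y_{S(y)}$ wherever it is differentiable. Hence $|\nabla r|\le1$ almost everywhere. The lower bound on $r_i$ is contained in the last display, and the upper bound is $W_{ii}\le1$. Finally, apply \eqref{eq:mean} to the points in $B(y,t)$. One of them has $r_j^2\le t^2+k/n$, and $r(y)\le r_j+t$.
\end{proof}

Thus $W_{ij}=[r_i^2+r_j^2-|Y_i-Y_j|^2]_+/(2k)$, and
\begin{equation}\label{eq:range}
W_{ij}>0\quad\Longrightarrow\quad|Y_i-Y_j|<\sqrt{2k}.
\end{equation}

\begin{lem}\label{lem:tails}
For every $m\ge1$, the expectation of $N^{-1}\sum_{i,j}W_{ij}|Y_i-Y_j|^m$ is bounded. Moreover, $\max\{|X_i-X_j|:W_{ij}>0\}\to0$ in probability.
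\end{lem}

\begin{proof}
Given $X_i$, and for $th\le\operatorname{diam}\MC$, Chernoff's bound shows that $B(Y_i,t)$ contains at least $ckt^d$ points with probability at least $1-e^{-ckt^d}$. For larger $t$ it contains all $N\ge k$ points. Lemma~\ref{lem:grad} gives $\PP(r_i>3t)\le e^{-ckt^d}$ for $t\ge C$. On edges $|Y_i-Y_j|\le r_i+r_j$, and $W$ is bistochastic, so the first claim follows. For the second, take $t=\delta/h$ and use a union bound.
\end{proof}

A \emph{chart} is a $C^1$ diffeomorphism $\chi$ from $4Q$ onto an open subset of the interior of $\MC$, where $Q\subset\R^d$ is an open cube centred at $0$ and $D\chi$ stays within $1/10$ of a fixed linear isometry. Every interior point is the centre of a chart. We write $X_i=\chi(s_i)$. Given $0<b\le1/(10\sqrt d)$, the \emph{cell} $z\in\Z^d$ is the set $\chi(bh(z+[0,1)^d))$. Let $n_z$ be the number of sample points in it, and let $z(i)$ be the cell of $X_i$. All moments of $n_z/k$ are bounded. The cell is \emph{regular} if $n_z$ lies between one half and twice $N\int_{\text{cell}}\rho$. In that case $cb^dk\le n_z\le Cb^dk$.

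\begin{lem}\label{lem:elliptic}
There are $b,r_0,c,C$, depending only on $d$ and $\rho_\pm$, with the following property. Suppose that $X_i\in\chi(3Q)$, that its neighbours lie in $\chi(4Q)$, and that all cells meeting $B(X_i,(5r_0+1)h)$ are regular. Then $r_i\le r_0$ and
\[
W_{ij}\le\frac Ck\1\{|Y_i-Y_j|<5r_0\}\ \text{ for all }j,\qquad W_{ij}\ge\frac ck\ \text{ if }|z(i)-z(j)|_\infty\le1 .
\]
\end{lem}

\begin{proof}
We choose $b$ last; the other constants do not depend on it. For $y\in h^{-1}\MC\cap B(Y_i,5r_0)$, the ball $B(y,1)$ contains at least $c_1k$ points. So $r(y)\le r_0:=2+c_1^{-1/2}$.

Suppose that a neighbour $j$ has $t:=|Y_i-Y_j|\ge5r_0$. Travel from $Y_i$ to $Y_j$ along the image of a segment in the rescaled chart, at unit parameter speed. The velocity and its mean over the rest of the trip are both within $1/10$ of one unit vector. So the distance to $Y_j$ decreases at rate at least $1/2$. The point $y$ reached at time $4r_0$ lies in $B(Y_i,5r_0)$, and $r_j\le r(y)+t-2r_0\le t-r_0$. Then $r_i+r_j\le t$ and $W_{ij}=0$, a contradiction.

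This proves the upper bound. It also gives $|S(Y_i)|\le Ck$, hence $r_i\ge r_1:=C^{-1/2}$. Thus $W_{ij}\ge r_1^2/(4k)$ when $|Y_i-Y_j|\le r_1/2$. Choose $b$ so that the union of two touching cells has diameter at most $r_1h/2$.
\end{proof}

\subsection{Poisson configurations}

In this subsection $\kappa<\infty$. For a locally finite set $\omega\subset\R^p$, consider the system
\begin{equation}\label{eq:inf}
W_{yy'}:=\frac1\kappa\Big[v(y)+v(y')-\frac12|y-y'|^2\Big]_+,\qquad\sum_{y'\in\omega}W_{yy'}=1,\qquad0\le v(y)\le\frac\kappa2\qquad(y\in\omega).
\end{equation}
Call $\omega$ \emph{tame} if $|\omega\cap B(y,\sqrt{2\kappa})|=O(1+|y|)$. By Borel--Cantelli, a homogeneous Poisson process on a subspace is almost surely tame. Configurations carry the vague topology. When $\omega_N\to\omega$, each point of $\omega$ is matched with the point of $\omega_N$ converging to it. For the Mecke formula and the ergodic theorem used below, see Last and Penrose (2017).

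\begin{lem}\label{lem:poisson}
(i) If $\omega$ is tame, \eqref{eq:inf} has a unique solution $v(\cdot\,;\omega)$. If finite sets $\omega_N$ converge to $\omega$ and $k\to\kappa$, their potentials in \eqref{eq:W} converge to $v(\cdot\,;\omega)$ at matched points.

(ii) Let $\omega$ be a homogeneous Poisson process on $\R^d$, with or without an added point at $0$. Almost surely, every finite component $S$ of its graph satisfies $v(y)+v(y')<\frac12|y-y'|^2$ for all $y\in S$ and $y'\in\omega\setminus S$.
\end{lem}

\begin{proof}
(i) By Lemma~\ref{lem:grad} and \eqref{eq:range}, the potentials of $\omega_N$ have subsequential limits, and each limit solves \eqref{eq:inf}. Taking $\omega_N=\omega\cap B(0,N)$ gives existence, so only uniqueness remains. The difference $\delta$ of two solutions satisfies
\[
2\delta(y)+\sum_{y'\ne y}t_{yy'}\big(\delta(y)+\delta(y')\big)=0,
\]
with $t_{yy'}\in[0,1]$ vanishing when $|y-y'|\ge\sqrt{2\kappa}$. By tameness, $m(R):=\sup_{|y|\le R}|\delta(y)|$ obeys $m(R)\le(1-c/R)\,m(R+\sqrt{2\kappa})$ for $R\ge1$. Since $m$ is bounded and the harmonic series diverges, iteration gives $m=0$.

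(ii) If $S$ is a component, the restrictions of $v$ to $S$ and to $\omega\setminus S$ solve \eqref{eq:inf} for these sets. By (i) they are $v(\cdot\,;S)$ and $v(\cdot\,;\omega\setminus S)$. Let $\lambda$ be the intensity. By the multivariate Mecke formula, the expected number of cases of equality with $|S|=n$ is at most
\[
\lambda^n\,\E\sum_{y'\in\omega}\int\1\Big\{v(y_1;\{y_1,\dots,y_n\})+v(y';\omega)=\tfrac12|y_1-y'|^2\Big\}\dd y_1\cdots\dd y_n .
\]
Once the differences $y_l-y_1$ are fixed, the indicator confines $y_1$ to a sphere. So the integral vanishes. The property is translation invariant, hence also holds under the Palm law, that is, after adding the origin.
\end{proof}

Let $\E^0$ refer to a Poisson process of intensity $\kappa\varrho$ on $\R^d$ with the origin added. Define $\theta(\kappa,\varrho)$ as the probability that the component of $0$ is infinite. For the conductivity we use the classical variational formula for reversible random media (De Masi et al., 1989). Consider the Hilbert norm
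\[
\|A\|_W^2:=\frac\varrho2\,\E^0\sum_{y\in\omega}W_{0y}A(\omega,y)^2 .
\]
By the Mecke formula, it is invariant under the reversal $(\omega,y)\mapsto(\omega-y,-y)$. For bounded measurable $\eta$, put $D\eta(\omega,y):=\eta(\omega-y)-\eta(\omega)$, so that $\|D\eta\|_W^2\le2\varrho\,\E^0\eta^2$. By rotation invariance, the formula
\begin{equation}\label{eq:cell}
a(\kappa,\varrho)\,|\xi|^2:=\inf_\eta\|\xi\cdot y+D\eta\|_W^2,\qquad\xi\in\R^d,
\end{equation}
defines a number $a(\kappa,\varrho)\le\kappa\varrho$. Let $\Psi$ be the projection of $\xi\cdot y$ on the orthogonal complement of all the $D\eta$. It is linear in $\xi$ and odd under reversal. Orthogonality gives
\begin{equation}\label{eq:Psi}
\sum_yW_{0y}\Psi(\omega,y)=0\ \text{ a.s.},\qquad\|\Psi\|_W^2=\langle\Psi,\xi\cdot y\rangle_W=a(\kappa,\varrho)|\xi|^2 .
\end{equation}

\subsection{Local limits}

For $x\in\MC$ put $y_i:=(X_i-x)/h$ and $\omega_N^x:=\{y_i\}$. We say that the sample is \emph{rooted} at $x$ if $x=x_0$ or if we condition on $X_1=x$.

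\begin{lem}\label{lem:local}
Let $x$ be an interior Lebesgue point of $\rho$.

(i) Let $\kappa<\infty$. Let $\omega$ be Poisson of intensity $\kappa\rho(x)$ on $T_x\MC$, with the origin added in the rooted case. There is a coupling under which, almost surely, $\omega_N^x\to\omega$, the weights converge, and each finite component of $\omega$ is eventually matched with a component of the QOT graph. The configurations at two distinct roots converge jointly to independent limits.

(ii) Let $\kappa=\infty$ and $L>0$. Whether or not the sample is rooted, w.h.p.\ all edges from points with $|y_i|\le L$ satisfy $|y_j-y_i|\le5r_0$. Uniformly over these points and over unit vectors $\xi\in T_x\MC$, in probability,
\[
\sum_jW_{ij}(y_j-y_i)\to0,\qquad\frac12\sum_jW_{ij}\big(\xi\cdot(y_j-y_i)\big)^2\to\frac{a(x)}{\rho(x)} .
\]
\end{lem}

\begin{proof}
At a Lebesgue point, the mean measure of the i.i.d.\ part of $\omega_N^x$, divided by $k$, converges vaguely to $\rho(x)$ times Lebesgue measure on $T_x\MC$. Part (i) follows from the Poisson limit theorem, Skorokhod's representation and Lemma~\ref{lem:poisson}.

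In case (ii), $k^{-1}\sum_i\delta_{y_i}$ has the same vague limit in probability, because variances are $O(1/k)$. The cells meeting any fixed rescaled ball are w.h.p.\ regular. So Lemmas~\ref{lem:tails} and~\ref{lem:elliptic} bound $r_i$ by $r_0$ and the edge lengths by $5r_0$ in this ball. From any subsequence, extract one along which all this holds almost surely, eventually for every ball. By Lemma~\ref{lem:grad}, the functions $v(x/h+\cdot)$ are precompact for locally uniform convergence. Every limit is bounded and Lipschitz on $T_x\MC$ and solves \eqref{eq:cont} there with $\varrho=\rho(x)$. Lemma~\ref{lem:liouville} identifies it, and the two limits follow.
\end{proof}

\section{Graph Laplacians based on the exact plan}\label{sec:lap}

\subsection{Holes and the giant component}

When $k\ll\log N$, many cells are irregular. We isolate them by block renormalisation, as in Antal and Pisztora (1996), and extend functions across them, as for perforated media (Jikov et al., 1994).

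Fix a chart. Let $\ell=\lceil C_1\sqrt k\,\rceil$ if $k\le\log^2N$, and $\ell=\lceil C_1\rceil$ otherwise, with $C_1=C_1(d,\rho_\pm)$ large. In both cases $\ell h\to0$. Group the cells into cubic \emph{blocks} of $\ell^d$ cells. A block meeting $\chi(3Q)$ is \emph{bad} if it, or a block touching it, contains an irregular cell. All other blocks are \emph{good}. A \emph{cluster} is a maximal $*$-connected set $A$ of bad blocks. Its \emph{hull} $\bar A$ is the complement of the infinite connected component of $\Z^d\setminus A$. A \emph{hole} is a hull that is maximal for inclusion. For a hole $H$, let $\partial H$ be the set of blocks outside $H$ that touch it.

Put $R_z:=3\ell|A|$ if the cell $z$ lies in the hole $H=\bar A$, and $R_z:=1$ if it lies in no hole. In the first case, all cells of $H\cup\partial H$ are within sup-distance $R_z$ of $z$.

\begin{lem}\label{lem:holes}
The holes are disjoint. For each hole $H$, the set $\partial H$ is connected and meets no hole. For all $n,m\ge1$, also conditionally on $X_1$,
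\begin{equation}\label{eq:R}
\PP(R_z\ge3\ell n)\le e^{-ckn},\qquad\E\big[(kR_z)^m\1\{R_z>1\}\big]\le C_m .
\end{equation}
\end{lem}

\begin{proof}
Let $H=\bar A$. A nearest-neighbour path can leave $H$ only from a block of $A$. Two touching blocks are joined by such a path inside the unit cube that they span. Hence $\partial H$ is the set in (F3), and it is connected.

Suppose that $\partial H$ meets a hull $\bar B$; then $B\neq A$. The union of $A$ and the blocks touching it is connected and avoids $B$, so it lies in $\bar B$. The complement of $\bar B$ is then infinite, connected and disjoint from $A$. This gives $\bar A\subsetneq\bar B$, contradicting maximality.

If two holes share a block, follow a coordinate ray from it up to the first step that leaves one of them. This step ends in no hole, so it leaves both. It therefore starts from a block of both clusters, and the holes coincide.

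The i.i.d.\ part $(n_z')$ of the counts is multinomial, so $\E\exp(\sum_z t_zn'_z)\le\exp(\sum_z(e^{t_z}-1)\E n'_z)$ for all real $t_z$. By Chernoff's method, $n$ given cells are all irregular with probability at most $(2e^{-ck})^n$. Among $n$ blocks, at least $3^{-d}n$ have disjoint neighbourhoods. Since $\ell\le C\sqrt k$ and $\kappa_0$ is large, the $n$ blocks are all bad with probability at most $e^{-ckn}$. A given block lies in the hull of at most $(2n+1)^dC^n$ $*$-connected sets of size $n$. Summing over the size gives the first bound in \eqref{eq:R}, and the second follows from it.
\end{proof}

W.h.p.\ all holes have $|A|\le\log N$, and there is no bad block if $k>\log^2N$. Combining this with \eqref{eq:range} and Lemmas~\ref{lem:tails} and~\ref{lem:elliptic}, we get the following properties w.h.p.:
\begin{itemize}
\item the holes have diameter $o(1)$ in $\MC$;
\item Lemma~\ref{lem:elliptic} applies to every sample point of $\chi(3Q)$ that lies in a good block;
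\item every edge from $\chi(3Q)$ ends in the same block or in a touching one.
\end{itemize}
We work on this event. Off it, the interpolant below is set to zero. The \emph{core} is the set of sample points of $\chi(2Q)$ that lie in no hole.

Let $\varphi\in\R^N$. For a cell $z$ outside the holes, let $F_z$ be the mean of $\varphi$ over the points of $z$. For $z$ in a hole $H$, let $F_z:=F_{z_H}$, where $z_H$ is a fixed cell of $\partial H$. Let $T\varphi$ be the multilinear interpolant on $2Q$ of the values $F_z$ at the nodes $bhz$. Then $|T\varphi|\le\|\varphi\|_\infty$. Put
\[
E_z:=\frac1{kh^2}\sum_{i:\,z(i)=z}\sum_jW_{ij}(\varphi_i-\varphi_j)^2,\qquad G_z:=\sum_{|z'-z|_\infty\le R_z}E_{z'}^{1/2},
\]
so that $h^d\sum_zE_z\le2\EC_N(\varphi)$. Fix $q^*:=2+2/d$, and define $q\in(1,2)$ by $1/q=1/q^*+1/d$.

\begin{lem}\label{lem:ext}
For all $\varphi\in\R^N$, with $z$ ranging over the nodes used by $T$ and with $Z$ independent of $\varphi$,
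\begin{gather}
\frac1N\sum_{i\in\mathrm{core}}|\varphi_i-F_{z(i)}|^2\le Ch^2\EC_N(\varphi),\label{eq:osc}\\
\|\nabla T\varphi\|_{L^q(2Q)}\le C\Big(h^d\sum_zG_z^q\Big)^{1/q}\le Z\,\EC_N(\varphi)^{1/2}.\label{eq:ext}
\end{gather}
The moment bounds on $Z$ depend only on $d$, $\rho_\pm$ and $Q$.
\end{lem}

\begin{proof}
Let $z,z'$ be equal or adjacent cells outside the holes. Lemma~\ref{lem:elliptic} gives
\[
\frac1{n_zn_{z'}}\sum_{z(i)=z,\ z(j)=z'}(\varphi_i-\varphi_j)^2\le Ch^2E_z .
\]
This yields \eqref{eq:osc} and $|F_z-F_{z'}|\le ChE_z^{1/2}$. If $z$ lies in a hole $H$ and an adjacent $z'$ does not, join $z'$ to $z_H$ by a self-avoiding path of cells in $\partial H$. This gives $|F_z-F_{z'}|\le ChG_z$. Inside a hole $F$ is constant. The first inequality in \eqref{eq:ext} follows.

Put $K_{z'}:=\sum_z(3R_z)^d\1\{|z-z'|_\infty\le R_z\}$. By \eqref{eq:R} and Minkowski's inequality, all its moments are bounded. Two applications of H\"older's inequality give
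\[
h^d\sum_zG_z^q\le h^d\sum_{z'}K_{z'}E_{z'}^{q/2}\le\Big(h^d\sum_{z'}K_{z'}^{2/(2-q)}\Big)^{1-q/2}\big(2\EC_N(\varphi)\big)^{q/2},
\]
where $z'$ ranges over the $O(h^{-d})$ cells of the chart.
\end{proof}

A vertex is \emph{$m$-trapped} if its component has at most $m$ vertices. It is \emph{$m$-attached} if it is joined to the core by a path of at most $m$ edges, each of weight at least $1/m$.

\begin{lem}\label{lem:giant}
(i) Root the sample at a Lebesgue point $x\in\chi(2Q)$. As $N\to\infty$ and then $m\to\infty$, the root is $m$-attached with probability tending to $\theta(x)$, and $m$-trapped with probability tending to $1-\theta(x)$. The two events are disjoint for large $N$. Moreover, $\theta(x)\ge1-e^{-c\kappa}\ge1/2$.

(ii) W.h.p.\ the core lies in $\GC$. Also, $N^{-1}\sum_{i\in\GC}\delta_{X_i}\to\theta\rho\dd x$ weakly, in probability.
\end{lem}

\begin{proof}
Join the cells of two core points by a path of cells, and replace each passage through a hole $H$ by a detour in $\partial H$. By Lemma~\ref{lem:elliptic}, the core lies in a single component. The size of this component diverges, because holes have diameter $o(1)$. This proves disjointness.

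(i) By \eqref{eq:R}, the root is in the core with probability at least $1-e^{-ck}-o(1)$. This settles the case $\kappa=\infty$. For $\kappa<\infty$, use the coupling of Lemma~\ref{lem:local}. If the component of $0$ in $\omega$ is finite, the root is eventually $m$-trapped for some $m$. If it is infinite, then for each $R$ it contains a finite path from $0$ to distance $R$, and the weights along the matched path converge to positive limits. The radius $R_z$ of the root's cell is tight. A path that leaves a hole $H$ visits $\partial H$, hence the core. This proves the two limits, and the bound on $\theta$ follows.

(ii) Let $\theta_m(x)$ be the limiting probability that a root at $x$ is not $m$-trapped, so that $\theta_m\downarrow\theta$. By asymptotic independence of two roots, the empirical measure of the vertices that are not $m$-trapped converges to $\theta_m\rho\dd x$ in probability. (For $\kappa=\infty$ this is immediate, with $\theta_m=1$.) By (i), those lying in $\chi(2Q)$ belong to the component of the core, up to a number whose expectation divided by $N$ vanishes as $N\to\infty$ and then $m\to\infty$.

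Since $\theta\ge1/2$, the cores of two charts with overlapping sets $\chi(2Q)$ lie w.h.p.\ in the same component. Finitely many such sets, including the given one and having connected union, cover all but an arbitrarily small part of $\MC$. So every other component has $o(N)$ vertices in probability, and both claims follow.
\end{proof}

\subsection{Convergence of the energies}

\begin{lem}\label{lem:upper}
For $f\in C^1(\R^p)$ and $\gamma>0$, there are random vectors $f_N$ with $\|f_N-f\|_\infty\le Ch$ and $\limsup_N\E\,\EC_N(f_N)\le\EC(f)+\gamma$. Moreover, $a(\kappa,\varrho)\ge c>0$ for $\varrho\in[\rho_-,\rho_+]$.
\end{lem}

\begin{proof}
If $\kappa=\infty$, take $f_N=f$. Lemma~\ref{lem:local}, rooted at $X_1$, gives the limit of the contribution of vertex $1$, and Lemma~\ref{lem:tails} gives uniform integrability. Here $a$ is explicit.

Let $\kappa<\infty$. Let $X$ have density $\rho$ and, given $X$, let $\omega$ be the rooted Poisson process on $T_X\MC$. Fix a sequence of bounded continuous functions of $\omega$ that is dense in $L^2$ of every probability measure. For each $x$, pick the first one that is nearly optimal in \eqref{eq:cell} for $\xi=\nabla f(x)$. Replace it by zero if its index is very large. Then approximate the resulting function of $(X,\omega)$ in $L^2$ by a bounded continuous function $\eta$. In this way,
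\[
\frac12\,\E\sum_yW_{0y}\big(\nabla f(X)\cdot y+\eta(X,\omega-y)-\eta(X,\omega)\big)^2\le\EC(f)+\gamma .
\]
Put $f_N(X_i):=f(X_i)+h\,\eta(X_i,\omega_N^{X_i})$. By \eqref{eq:range}, the increments of $f_N/h$ along edges are bounded. By exchangeability and Lemma~\ref{lem:local}, $\E\,\EC_N(f_N)$ converges to the left side above.

For the lower bound, apply this to a Euclidean ball of volume $1/\varrho$ with the uniform density. Take the identity chart on a cube independent of $\varrho$, and $f(x)=x_1$. Then $Tf_N\to f$ uniformly, in probability. By \eqref{eq:ext},
\[
|Q|\le\liminf_N\E\|\nabla Tf_N\|_{L^1(Q)}\le C\big(a(\kappa,\varrho)/\varrho+\gamma\big)^{1/2}.
\]
Now let $\gamma\to0$.
\end{proof}

We prove the matching lower bound first for nearly affine functions on a ball of radius $Lh$. Let $\beta\ge0$ be a smooth radial function on $\R^p$, supported in the unit ball, with integral $1$ over $d$-dimensional subspaces. For $x\in\MC$, recall that $y_i=(X_i-x)/h$, and put $\beta_i:=\beta(y_i/L)$ and $(D\phi)_{ij}:=\phi_j-\phi_i$. Define
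\begin{gather*}
[A,B]:=\frac1{2kL^d}\sum_{i,j}\beta_iW_{ij}A_{ij}B_{ij},\qquad\EC_{x,L}(\phi):=[D\phi,D\phi],\\
\dev_{x,L}(\phi,\xi):=\frac1{kL^d}\sum_{|y_i|\le2L}\min\Big\{1,\frac{|\phi_i-\xi\cdot y_i|}L\Big\}.
\end{gather*}

\begin{lem}\label{lem:cell}
For $\Lambda,\gamma>0$ there is $\delta>0$ with the following property. For every interior Lebesgue point $x\ne x_0$, with probability tending to one as $N\to\infty$ and then $L\to\infty$, all $\phi\in\R^N$ and all $\xi\in T_x\MC$ with $|\xi|\le\Lambda$ satisfy
\[
\dev_{x,L}(\phi,\xi)\le\delta\quad\Longrightarrow\quad\EC_{x,L}(\phi)\ge a(x)|\xi|^2-\gamma .
\]
\end{lem}

\begin{proof}
All limits are in probability, in the stated order. By \eqref{eq:range} or Lemma~\ref{lem:local}(ii), we may assume that edges from $\{|y_i|\le2L\}$ satisfy $|y_j-y_i|\le C\le L$. Let $P_{ij}:=\xi\cdot(y_j-y_i)$. We claim that there is an antisymmetric array $\Psi_{ij}$, linear in $\xi$, such that $[\Psi,\Psi]$ and $[\Psi,P]$ tend to $a(x)|\xi|^2$, and
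\begin{equation}\label{eq:flux}
\frac L{kL^d}\sum_{|y_i|\le2L}\Big|\sum_jW_{ij}\Psi_{ij}\Big|\to0,\qquad\frac1{kL^d}\sum_{|y_i|\le2L}\sum_jW_{ij}|\Psi_{ij}|\le C\Lambda+o(1).
\end{equation}
If $\kappa=\infty$, take $\Psi=P$ and use Lemma~\ref{lem:local}(ii). If $\kappa<\infty$, use the coupling. Set $\Psi_{ij}:=\Psi(\omega-y,y'-y)$ when $i,j$ are matched with the ends $y,y'\in B(0,4L)$ of an edge of $\omega$, and $\Psi_{ij}:=0$ otherwise. As $N\to\infty$, the four finite sums converge to their analogues for $\omega$. The claim then follows from \eqref{eq:Psi} and the ergodic theorem. By linearity, it holds uniformly in $|\xi|\le\Lambda$.

Let $\dev_{x,L}(\phi,\xi)\le\delta\le1$, and let $\eta_i$ be $\phi_i-\xi\cdot y_i$ truncated at $\pm\sqrt\delta L$. At most $\sqrt\delta\,kL^d$ points with $|y_i|\le2L$ are truncated. The number $(P+D\eta)_{ij}$ is a convex combination of $(D\phi)_{ij}$ and $P_{ij}$, and it equals the former if neither end is truncated. Since $W$ is bistochastic,
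\[
\EC_{x,L}(\phi)+C\Lambda^2\sqrt\delta\ge[P+D\eta,P+D\eta]\ge2[\Psi,P]-[\Psi,\Psi]+2[\Psi,D\eta].
\]
By antisymmetry,
\[
2kL^d[\Psi,D\eta]=\sum_{i,j}W_{ij}\Psi_{ij}(\beta_i-\beta_j)\eta_j-2\sum_i\beta_i\eta_i\sum_jW_{ij}\Psi_{ij}.
\]
On edges $|\beta_i-\beta_j|\le C/L$. So \eqref{eq:flux} gives $|[\Psi,D\eta]|\le C\Lambda\sqrt\delta+o(1)$. Choose $\delta$ small.
\end{proof}

\begin{lem}\label{lem:lower}
Let $\varphi_N$ be random vectors with $\|\varphi_N\|_\infty\le1$ and $\EC_N(\varphi_N)\le C$. Every subsequence has a further subsequence along which, for some $f\in H^1(\MC)$,
\[
\E\langle\varphi_N\1_{\GC},\psi\rangle\to\int_\MC f\psi\,\theta\rho\quad\text{for all }\psi\in C(\MC),\qquad\liminf_N\E\,\EC_N(\varphi_N)\ge\EC(f).
\]
\end{lem}

\begin{proof}
Cover the interior of $\MC$ by countably many sets $\chi(Q)$. In one such chart, write $\varphi=\varphi_N$ and $u=T\varphi$.

\step{Step 1: Comparison with the interpolant.}
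If $\kappa=\infty$, put $\hat\varphi=\varphi$. If $\kappa<\infty$, define $\hat\varphi$ as follows. On each component other than $\GC$ that meets $\chi(2Q)$, replace $\varphi$ by the constant $u(s_j)$, where $X_j\in\chi(2Q)$ is a point of that component. This increases no increment along an edge. We claim that
\begin{equation}\label{eq:tight}
\lim_{L\to\infty}\limsup_N\ \E\,\frac1N\sum_{s_i\in\frac32Q}\min\Big\{1,\frac{|\hat\varphi_i-u(s_i)|}{Lh}\Big\}=0 .
\end{equation}
By Lemma~\ref{lem:ext}, the core contributes $O(1/L)$. This suffices if $\kappa=\infty$. If $\kappa<\infty$, Lemma~\ref{lem:giant} lets us restrict the sum to vertices that are $m$-attached or $m$-trapped, with $m$ fixed. For these,
\[
|\hat\varphi_i-u(s_i)|\le C_mh\sum_{|z-z(i)|_\infty\le C_m}G_z .
\]
Indeed, an edge $jj'$ of weight at least $1/m$ has $|\varphi_j-\varphi_{j'}|^2\le mkh^2E_{z(j)}$, and a core point has $|\varphi_j-F_{z(j)}|^2\le Ckh^2E_{z(j)}$. The increments of $F$ were bounded in Lemma~\ref{lem:ext}. Now \eqref{eq:tight} follows from \eqref{eq:ext}, using the Cauchy--Schwarz inequality to remove the weights $n_z/k$.

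\step{Step 2: The limit.}
By \eqref{eq:ext}, along a subsequence $\E u$ converges weakly in $W^{1,q}(2Q)$, in every chart. Denote the limit by $f\circ\chi$. Let $\vartheta_t$ be a radial mollifier supported in $B(0,t)$. Summing cell by cell and using Cauchy--Schwarz, we get for small $t$
\[
\E\,\frac1N\sum_{s_i\in Q}|u-u*\vartheta_t|(s_i)\le C(t+h+h/t)^{1/2}.
\]
Let $\psi$ be supported in $\chi(Q)$. By this bound and \eqref{eq:tight}, we may replace $\varphi_i$ by $u*\vartheta_t(s_i)$ in $\E\langle\varphi\1_{\GC},\psi\rangle$, with an asymptotic error $O(\sqrt t)$. For fixed $t$, the functions $u*\vartheta_t$ are uniformly bounded and uniformly Lipschitz, so Lemma~\ref{lem:giant}(ii) applies to them. Letting $N\to\infty$ and then $t\to0$ proves the first assertion for this $\psi$. Since $\theta\rho>0$, the limits in different charts agree. A partition of unity and the bound $\|\varphi\|_\infty\le1$ extend the assertion to all $\psi$.

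\step{Step 3: Most balls are nearly affine.}
For $L_0\ge2$, let $\mathbf P$ be the product of $\PP$, of the volume measure for $x=\chi(s)\in\chi(Q)$, and of the probability measure $\dd L/(L\log L_0)$ on $[L_0,L_0^2]$. Put $t=3Lh$. Let $A$ be the first-order Taylor polynomial of $u*\vartheta_t$ at $s$. Define $\xi\in T_x\MC$ by $D\chi(s)^\top\xi=\nabla A$, and set
\[
\Omega:=t^{-d-1}\int_{B(s,t)}|u-A|,\qquad\phi:=\frac{\hat\varphi-A(s)}h .
\]
The map $u\mapsto A$ is a projection onto affine functions, bounded on $L^1(B(s,t))$ uniformly in $t$. So $\Omega$ is at most a constant times the quantity in (F4). Apply (F4) to $u$ times a cutoff function. With \eqref{eq:ext} and Cauchy--Schwarz in $L$, this gives
\[
\int\Omega\dd\mathbf P\le C(\log L_0)^{-1/2},\qquad\int|\xi|^q\dd\mathbf P\le C .
\]
On each cell $u-A$ is multilinear, so the supremum of $|u-A|$ is at most $C$ times its mean. Also, $A(s_i)-A(s)=h\,\xi\cdot y_i+o(Lh)|\xi|$ for $|y_i|\le2L$, because $\chi$ is $C^1$. By Cauchy--Schwarz,
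\[
\dev_{x,L}(\phi,\xi)\le\frac1{kL^d}\sum_{|y_i|\le2L}\min\Big\{1,\frac{|\hat\varphi_i-u(s_i)|}{Lh}\Big\}+C\Big(\frac1{L^d}\sum_z\frac{n_z^2}{k^2}\Big)^{1/2}\big(\Omega^{1/2}+o(1)|\xi|\big),
\]
where $z$ ranges over the cells inside $\chi(B(s,t))$. Integrating the first term over $x$ gives each vertex a weight at most $C/N$, so \eqref{eq:tight} applies to it. Thus $\dev_{x,L}(\phi,\xi)\to0$ in $\mathbf P$-measure, as $N\to\infty$ and then $L_0\to\infty$.

\step{Step 4: The energy.}
Let $V$ be a bounded measurable tangent field. By Step~3 and Lemma~\ref{lem:cell}, outside a set of vanishing $\mathbf P$-measure,
\[
\EC_{x,L}(\varphi/h)\ge\EC_{x,L}(\phi)\ge a|\xi|^2\1\{|\xi|\le\Lambda\}-\gamma .
\]
The right side is bounded, so the exceptional set is negligible. The right side is also at least $2a\,\xi\cdot V-a|V|^2-C\Lambda^{1-q}|\xi|^q-\gamma$. For each $L$, the field $\E\xi$ converges weakly to $\nabla f$. Integrate, let $\Lambda\to\infty$ and $\gamma\to0$, and optimise over $V$. For every Borel set $B\subset\chi(Q)$, we obtain
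\[
\liminf_{L_0\to\infty}\liminf_N\int_{\{x\in B\}}\EC_{x,L}(\varphi/h)\dd\mathbf P\ge\int_Ba|\nabla f|^2 .
\]
Add these bounds over finitely many disjoint sets $B$ in different charts. By the normalisation of $\beta$, the integral of $\EC_{x,L}(\varphi/h)$ over their union is at most $(1+o(1))\EC_N(\varphi)$, uniformly in $L\le L_0^2$. Exhausting the interior of $\MC$ gives the energy inequality. Since $a\ge c$ and $|f|\le1$, it follows that $f\in H^1(\MC)$.
\end{proof}

\subsection{From averages to a fixed point}

Energies only control averages over the sample. To reach the point $x_0$ we use the level-set iteration of Stampacchia (1965), with a test function adapted to the holes.

\begin{lem}\label{lem:point}
Let $\varphi_N$ be random vectors satisfying the deterministic bounds
\[
\|\varphi_N\|_\infty\le1,\qquad\|\LC_N\varphi_N\|_m\le C_m\ \ (1<m<\infty),\qquad\|(W-I)\varphi_N\|_\infty=o(1).
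\]
Let $f$ be continuous at $x_0$, with $|f|\le1$ and $\E\|(\varphi_N-f)\1_{\GC}\|_2^2\to0$. If $\kappa<\infty$, assume that $x_0$ is a Lebesgue point. Then $(\varphi_N(x_0)-f(x_0))\1\{0\in\GC\}\to0$ in probability.
\end{lem}

\begin{proof}
By symmetry, an upper bound suffices. Take a chart centred at $x_0$ and $\delta\in(0,1)$. Let $\psi(x):=f(x_0)+2\delta+C_\delta|x-x_0|$, with $C_\delta$ so large that $\psi\ge f+\delta$ on $\MC$ and $\psi\ge1$ outside $\chi(Q)$. Put
\[
w:=\varphi_N-\psi,\qquad V(\lambda):=N^{-1}|\{i\in\mathrm{core}:w_i>\lambda\}|\qquad(\lambda\ge0).
\]
The core lies in $\GC$ w.h.p., so $V(0)\to0$ in probability.

\step{Step 1: An energy estimate.}
Outside the holes, let $\zeta:=[w-\lambda]_+$. In a hole $H$ meeting $\chi(Q)$, let $\zeta:=\min\{[w-\lambda]_+,m_H\}$, where $m_H$ is the maximum of $[w-\lambda]_+$ over the points of $\partial H$. In the other holes, let $\zeta:=[w-\lambda]_+=0$. The formula used in $H$ is also valid on $\partial H$, and edges from $H$ end in $H\cup\partial H$. So on each edge, $\zeta$ is a nondecreasing $1$-Lipschitz function of $w$. Hence
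\[
\EC_N(\zeta)\le\EC_N(w,\zeta)=-\langle\LC_N\varphi_N,\zeta\rangle-\EC_N(\psi,\zeta).
\]
Let $U$ be the proportion of vertices with $\zeta_i>0$, and fix a small $\gamma>0$. We have $0\le\zeta\le2$, and $\psi$ is Lipschitz. By H\"older's inequality and Lemma~\ref{lem:tails}, the right side is at most $CU^{1-\gamma}+(ZU^{1-\gamma}\EC_N(\zeta))^{1/2}$. So $\EC_N(\zeta)\le ZU^{1-\gamma}$.

If $\zeta$ is positive somewhere in a hole $H$, then $\partial H$ contains a core point with $w_j>\lambda$. Therefore
\[
U\le\frac1N\sum_{j\in\mathrm{core},\ w_j>\lambda}K'_{z(j)},\qquad K'_{z'}:=1+\sum_zn_z\1\big\{R_z\ge\max(2,|z-z'|_\infty)\big\}.
\]
By \eqref{eq:R}, all moments of $K'_{z'}$ are bounded. Cells of the core contain at most $Ck$ points, so H\"older's inequality gives $U\le ZV(\lambda)^{1-\gamma}$. Altogether $\EC_N(\zeta)\le ZV(\lambda)^{1-2\gamma}$, with $Z$ independent of $\lambda$.

\step{Step 2: Iteration.}
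The function $T\zeta$ has compact support in $2Q$. Sobolev's inequality and \eqref{eq:ext} give $\|T\zeta\|_{L^{q^*}}\le Z\EC_N(\zeta)^{1/2}$. Let $F_z$ be the cell values of $\zeta$, and let $0<t\le1$. A core point with $w_i>\lambda+t$ has $F_{z(i)}>t/2$ or $|\zeta_i-F_{z(i)}|>t/2$. With \eqref{eq:osc}, we get
\[
V(\lambda+t)\le Zt^{-q^*}\EC_N(\zeta)^{1+1/d}+Ch^2t^{-2}\EC_N(\zeta).
\]
Choose $\gamma$ so that $1+\alpha:=(1+1/d)(1-2\gamma)>1$. If $V(\lambda)\ge h^{2d}$, then $h^2\le V(\lambda)^{1/d}$, and so $V(\lambda+t)\le Zt^{-3}V(\lambda)^{1+\alpha}$.

Suppose that $V(\delta)\ge h^{2d}$. Then the numbers $V_n:=V((1-2^{-n})\delta)\ge h^{2d}$ satisfy $V_{n+1}\le Z\delta^{-3}8^{n+1}V_n^{1+\alpha}$ for all $n$. This forces $V_n\to0$ when $V_0$ is small enough in terms of $Z$ and $\delta$, which is a contradiction. Since $Z$ is tight, $V(\delta)<h^{2d}$ w.h.p. In other words, fewer than $kh^d$ core points have $w_i>\delta$.

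\step{Step 3: The point $x_0$.}
Let $\kappa=\infty$. By \eqref{eq:R} and Lemma~\ref{lem:elliptic}, w.h.p.\ the vertex $0$ and its neighbours are core points within $5r_0h$ of $x_0$, and $W_{0j}\le C/k$. Thus
\[
\varphi_N(x_0)=\sum_jW_{0j}\varphi_N(X_j)+o(1)\le\psi(x_0)+\delta+Ch^d+o(1)=f(x_0)+3\delta+o(1).
\]

Let $\kappa<\infty$. Then w.h.p.\ no core point has $w_i>\delta$. Run the Markov chain with matrix $W$ from $0$, and stop it on reaching the core or after $m$ steps. Let $p_{N,m}$ be the probability, given the sample, that it has not reached the core. By optional stopping,
\[
\varphi_N(x_0)\le f(x_0)+3\delta+2p_{N,m}+m\|(W-I)\varphi_N\|_\infty+O(mh).
\]
Use the coupling of Lemma~\ref{lem:local}. By Lemma~\ref{lem:giant}, up to an event of vanishing probability, $0\in\GC$ exactly when the component of $0$ in $\omega$ is infinite. In that case the limiting chain is irreducible on an infinite set, so it almost surely leaves every ball. The weights converge and $R_{z(0)}$ is tight. Hence $p_{N,m}\1\{0\in\GC\}\to0$ in probability, as $N\to\infty$ and then $m\to\infty$. Since $\delta$ is arbitrary, the lemma follows.
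\end{proof}

\subsection{The limiting operator}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, let $W$ be the exact QOT matrix \eqref{eq:W} and let $\LC$ be the operator \eqref{eq:limit}. For any sequence $\eps=\eps_N>0$, the following are equivalent.
\begin{itemize}
\item[(a)] $\eps/N^{1-2/d}\to\infty$ and $\eps/N^2\to0$.
\item[(b)] $(I-\tau\LC_N)^{-1}g(x_0)\xrightarrow{L^2}(I-\tau\LC)^{-1}g(x_0)$ for all $g\in C(\MC)$ and $\tau>0$.
\item[(c)] $e^{\tau\LC_N}g(x_0)\xrightarrow{L^2}e^{\tau\LC}g(x_0)$ for all $g\in C(\MC)$ and $\tau>0$.
\end{itemize}
Suppose that (a) holds, that $\MC$ is smooth and closed, and that $\rho$ is smooth. Then there is a deterministic sequence $\tau_N\to0$ such that, for every $g\in C^2(\MC)$, the vectors $g_N:=(I-\tau_N\LC_N)^{-1}g$ satisfy
\begin{equation}\label{eq:graph}
g_N(x_0)\xrightarrow{L^2}g(x_0),\qquad\LC_Ng_N(x_0)\xrightarrow{L^2}c_d\,\rho(x_0)^{-\frac2{d+2}}\Big(\Delta g+\frac d{d+2}\nabla\log\rho\cdot\nabla g\Big)(x_0).
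\end{equation}
\end{thm}

\begin{proof}
Let $\Phi(\lambda)$ stand for $(1-\tau\lambda)^{-1}$ or $e^{\tau\lambda}$. The operators $\Phi(\LC_N)$ and $\Phi(\LC)$ are symmetric and Markov, and the former acts separately on each component of the graph. We may assume $|g|\le1$. Steps~1 and~2 are valid for every $\kappa$ in \eqref{eq:regime}, with $\LC$ given by \eqref{eq:L} and with $x_0$ a Lebesgue point if $\kappa<\infty$.

\step{Step 1: Convergence on average.}
Consider the functionals
\[
J_N(\varphi):=\tau\EC_N(\varphi)+\|(\varphi-g)\1_{\GC}\|_2^2,\qquad J(f):=\tau\EC(f)+\int_\MC(f-g)^2\theta\rho .
\]
They are minimised by $\varphi_N:=\1_{\GC}(I-\tau\LC_N)^{-1}g$ and by $f^\star:=(I-\tau\LC)^{-1}g$. We have $\|\varphi_N\|_\infty\le1$ and $\tau\EC_N(\varphi_N)\le J_N(0)\le1$, so Lemma~\ref{lem:lower} applies. In the second term of $J_N$, use $(\varphi_N-g)^2\ge2(\varphi_N-g)\psi-\psi^2$, pass to the limit with Lemmas~\ref{lem:giant} and~\ref{lem:lower}, and optimise over continuous $\psi$. This gives $\liminf_N\E J_N(\varphi_N)\ge J(f^\star)$.

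Take $f\in C^1(\R^p)$ and $f_N$ from Lemma~\ref{lem:upper}. Since $J_N$ is quadratic,
\[
\limsup_N\E\|(f_N-\varphi_N)\1_{\GC}\|_2^2\le\limsup_N\E\big[J_N(f_N)-J_N(\varphi_N)\big]\le J(f)-J(f^\star)+\tau\gamma .
\]
Let $\gamma\to0$ and let $f\to f^\star$ in $H^1(\MC)$. For the resolvent, we obtain
\begin{equation}\label{eq:avg}
\E\big\|\big(\Phi(\LC_N)g-\Phi(\LC)g\big)\1_{\GC}\big\|_2^2\to0 .
\end{equation}
By contraction in $L^2$, this extends to bounded measurable $g$. It can therefore be iterated, and it holds for polynomials in the resolvent. On $(-\infty,0]$, the function $e^{\tau\lambda}$ is a uniform limit of polynomials in $(1-\lambda)^{-1}$. So \eqref{eq:avg} also holds for the semigroup.

\step{Step 2: Convergence at $x_0$.}
We check the hypotheses of Lemma~\ref{lem:point} for $\Phi(\LC_N)g$ and $\Phi(\LC)g$. The latter is continuous at $x_0$, by (F1) and (F2). For the resolvent, $\|\LC_N\Phi(\LC_N)g\|_\infty\le2/\tau$, which gives both remaining bounds. For the semigroup, the bounds in $\|\cdot\|_m$ are (F1). If $p_n$ are the Poisson probabilities with mean $\nu=\tau/h^2$, then
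\[
(W-I)e^{\tau\LC_N}=\sum_np_n(n/\nu-1)W^n,
\]
which has norm at most $\nu^{-1/2}\to0$ for $\|\cdot\|_\infty$. By Lemma~\ref{lem:point} and boundedness,
\begin{equation}\label{eq:pt}
\big(\Phi(\LC_N)g(x_0)-\Phi(\LC)g(x_0)\big)\1\{0\in\GC\}\xrightarrow{L^2}0 .
\end{equation}
Under (a) we have $\kappa=\infty$. Then w.h.p.\ $0$ lies in the core of a chart centred at $x_0$, hence in $\GC$. This proves (b) and (c).

\step{Step 3: Necessity.}
Suppose that (a) fails, and let $g\ge0$. If $h\ge c$ along a subsequence, expanding in powers of $W$ gives $\Phi(\LC_N)g(x_0)\ge\Phi(-h^{-2})g(x_0)$. Otherwise $h\to0$ and $k$ is bounded along a subsequence. By \eqref{eq:range}, the vertex $0$ is then isolated with probability at least $(1-Ck^{d/2}h^d)^N\ge c$, and on this event $\Phi(\LC_N)g(x_0)=g(x_0)$. In both cases,
\[
\limsup_N\E\,\Phi(\LC_N)g(x_0)\ge c\,g(x_0),
\]
with $c>0$ independent of $g$. Take $0\le g\le1$ with $g(x_0)=1$ and with support shrinking to $x_0$. The functions $\Phi(\LC)g$ tend to zero in $L^2(\MC)$, and they are equicontinuous near $x_0$ by (F1) and (F2). So $\Phi(\LC)g(x_0)\to0$, and both (b) and (c) fail.

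\step{Step 4: Proof of \eqref{eq:graph}.}
Write $R_\tau^N$ and $R_\tau$ for the two resolvents. They are contractions in the uniform norm, and the unit ball of $C^2(\MC)$ is precompact in $C(\MC)$. So (b) gives, for each fixed $\tau$,
\[
\delta_N(\tau):=\sup_{\|g\|_{C^2}\le1}\big(\E|R^N_\tau g(x_0)-R_\tau g(x_0)|^2\big)^{1/2}\to0 .
\]
Choose $\tau_N\to0$ so slowly that $\delta_N(\tau_N)/\tau_N\to0$. We have $\LC_Ng_N=(g_N-g)/\tau_N$. On the other hand, $(R_\tau g-g)/\tau=R_\tau\LC g$ converges uniformly to $\LC g$ as $\tau\to0$, because $\LC g$ is continuous. Both limits follow.
\end{proof}

\begin{rmk}[The mode of convergence]\label{rmk:mode}
Theorem~1 of Mordant and Zhang (2022) applies their approximate operator to $g$ itself. This gives a sum of i.i.d.\ terms, whose variance has exact order $1/(kh^2)=N/\eps$ when $\nabla g(x_0)\ne0$. That formulation therefore cannot be extended beyond $\eps\gg N$. For this reason we use the resolvent, or the vanishing correction $g_N-g$ in \eqref{eq:graph}. We make no claim about the uncorrected value $\LC_Ng(x_0)$, and our argument gives neither a rate of convergence nor an explicit $\tau_N$.
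\end{rmk}

\subsection{Relation to spectral convergence and homogenisation}

For prescribed kernels on manifolds, the spectral convergence theorems of Garc\'ia Trillos et al.\ (2020) and Calder and Garc\'ia Trillos (2022) need at least of order $\log N$ neighbours. Theorem~\ref{thm:main} goes below this range. If $k^{1+d/2}=o(\log N)$, the bound in Step~3 shows that the expected number of isolated vertices is $N^{1-o(1)}$. Each of them contributes a zero eigenvalue to $\LC_N$, and yet (b) and (c) hold as long as $k\to\infty$.

Armstrong and Venkatraman (2023) reach the percolation threshold, with optimal spectral rates, for the geometric graph on a homogeneous Poisson cloud in Euclidean space. Faggionato (2023) homogenises random walks with stationary ergodic conductances on point processes. Neither setting covers ours: the sample is not stationary, and each weight depends on all the points through an optimisation problem. Lemmas~\ref{lem:grad}, \ref{lem:elliptic} and~\ref{lem:poisson} supply the missing locality.

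\section{Graphs of bounded mean degree}\label{sec:sparse}

We finally take $\eps$ proportional to $N^{1-2/d}$. By \eqref{eq:range}, the expected number of edges is then $O(N)$.

\begin{thm}\label{thm:sparse}
Under Assumption~\ref{ass}, let $x_0$ be a Lebesgue point of $\rho$. Suppose that $\eps/N^{1-2/d}\to\kappa^{1+2/d}$, with $\kappa_0(d,\rho_\pm)\le\kappa<\infty$. Let $\LC=(\theta\rho)^{-1}\dv(a\nabla\,\cdot\,)$, where $\theta$ is the percolation probability of the Poisson graph \eqref{eq:inf} and $a$ is given by \eqref{eq:cell}. Then
\[
c\le a\le\kappa\rho,\qquad1-e^{-c\kappa}\le\theta<1,\qquad\PP(0\in\GC)\to\theta(x_0).
\]
For $g\in C(\MC)$, $\tau>0$, and $\Phi(\lambda)=(1-\tau\lambda)^{-1}$ or $\Phi(\lambda)=e^{\tau\lambda}$,
\[
\Phi(\LC_N)g(x_0)-\1\{0\in\GC\}\,\Phi(\LC)g(x_0)-\1\{0\notin\GC\}\,g(x_0)\xrightarrow{L^2}0 .
\]
If $\MC$ is smooth and closed and $\rho$ is constant, there is a sequence $\tau_N\to0$ such that, for all $g\in C^2(\MC)$ and $g_N=(I-\tau_N\LC_N)^{-1}g$,
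\[
\LC_Ng_N(x_0)-\1\{0\in\GC\}\,\frac a\theta\,\Delta g(x_0)\xrightarrow{L^2}0 .
\]
\end{thm}

\begin{proof}
The bounds on $a$ come from \eqref{eq:cell} and Lemma~\ref{lem:upper}. Lemma~\ref{lem:giant} gives the limit of $\PP(0\in\GC)$ and the lower bound on $\theta$; applied to Euclidean balls, it gives this bound for every value of $\rho$. We have $\theta<1$ because the ball $B(0,\sqrt{2\kappa})$ contains no other Poisson point with positive probability.

On the event $0\in\GC$, the convergence is \eqref{eq:pt}. On its complement, Lemma~\ref{lem:giant} shows that $0$ is $m$-trapped, up to a probability that vanishes as $N\to\infty$ and then $m\to\infty$. In that case $\Phi(\LC_N)g(x_0)$ is an average of $g$ over points within $m\sqrt{2k}\,h$ of $x_0$, so it tends to $g(x_0)$. The last assertion follows as in Step~4 above, since $\LC=(a/\theta)\Delta$.
\end{proof}

\begin{rmk}[Smaller constants]
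The constant $\kappa_0$ comes from the counting argument in Lemma~\ref{lem:holes} and is not sharp. We do not know whether the Poisson graph \eqref{eq:inf} has a single percolation threshold, or whether Theorem~\ref{thm:sparse} holds whenever it percolates.
\end{rmk}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Antal, P. and Pisztora, \'A. (1996). On the chemical distance for supercritical Bernoulli percolation. \emph{Ann. Probab.} 24, 1036--1048.
\item Armstrong, S. and Venkatraman, R. (2023). Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.
\item Calder, J. and Garc\'ia Trillos, N. (2022). Improved spectral convergence rates for graph Laplacians on $\eps$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60, 123--175.
\item Cheng, X. and Landa, B. (2022). Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.
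\item De Masi, A., Ferrari, P. A., Goldstein, S. and Wick, W. D. (1989). An invariance principle for reversible Markov processes. Applications to random motions in random environments. \emph{J. Stat. Phys.} 55, 787--855.
\item Dorronsoro, J. R. (1985). A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 21--31.
\item Faggionato, A. (2023). Stochastic homogenization of random walks on point processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59.
\item Garc\'ia Trillos, N., Gerlach, M., Hein, M. and Slep\v{c}ev, D. (2020). Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.} 20, 827--887.
\item Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.
\item Gonz\'alez-Sanz, A. and Nutz, M. (2026a,b). Geometry and convergence of quadratically regularized optimal transport I, II. arXiv:2609.20400, arXiv:2610.02077.
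\item Jikov, V. V., Kozlov, S. M. and Oleinik, O. A. (1994). \emph{Homogenization of Differential Operators and Integral Functionals}. Springer.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lorenz, D. A., Manns, P. and Meyer, C. (2021). Quadratically regularized optimal transport. \emph{Appl. Math. Optim.} 83, 1919--1949.
\item Matsumoto, T., Zhang, S. and Schiebinger, G. (2022). Beyond kNN: adaptive, sparse neighborhood graphs via optimal transport. Preprint.
\item Mordant, G. and Zhang, S. (2022). Quadratically regularized optimal transport: nearly optimal potentials and convergence of discrete Laplace operators. arXiv:2212.00103.
\item Nutz, M. (2024). Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847.
\item Stampacchia, G. (1965). Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier} 15.
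\item Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.
\item Tim\'ar, \'A. (2013). Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.} 141, 475--480.
\item Wiesel, J. and Xu, X. (2024). Sparsity of quadratically regularized optimal transport: bounds on concentration and bias. arXiv:2410.03425.
\item Zhang, S., Mordant, G., Matsumoto, T. and Schiebinger, G. (2023). Manifold learning with sparse regularised optimal transport. arXiv:2307.09816.
\end{list}

\end{document}
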